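\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wa}{\mathcal{W}_1}
\newcommand{\D}{\mathcal{D}}

\title{A short proof of the convergence of Langevin-Simulated Annealing\\ with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bras and Pag\`es proved that the Langevin-simulated annealing diffusion with position-dependent noise and schedule $a(t)=A\log^{-1/2}(t+e)$ stays within $L^1$-Wasserstein distance $O(t^{-\alpha})$ of the Gibbs measure $\nu_{a(t)}$, for any $\alpha<1$ if $A$ is large, and therefore converges to a measure carried by the minimizers of the potential. They proved the same for its Euler scheme with stochastic gradients. We give one short proof for both processes. We freeze the noise level at its terminal value $a(t)$ and compare with this single homogeneous diffusion on the whole of $[0,t]$, by It\^o's formula. The two semigroup estimates that this requires are proved from scratch. We also remove an assumption on the steps and settle three points in the original statement by counterexamples.
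\end{abstract}

\noindent\textbf{\textit{MSC Classification--}} 62L20, 65C30, 60H35

\section{Introduction}

To minimize a non-convex potential $V:\R^d\to\R^+$, one can add to the gradient descent a Brownian noise whose intensity $a(t)$ slowly goes to $0$. At a fixed intensity $a$, the equilibrium is the Gibbs measure $\nu_a\propto e^{-2V/a^2}dx$, which concentrates on $\argmin(V)$ as $a\to0$. The problem is to show that the process keeps up with this moving equilibrium. For additive noise and $a(t)$ of order $\log^{-1/2}(t)$, this is done in \cite{CHS,Royer,Miclo} for the diffusion and in \cite{GM} for the stochastic gradient algorithm.

Preconditioned algorithms have a multiplicative noise $\sigma:\R^d\to\mathcal M_d(\R)$. With $\Sigma:=\sigma\sigma^\top$ and $\Upsilon_i:=\sum_j\partial_j\Sigma_{ij}$, the equation becomes
\begin{equation}\label{eq:Y}
dY_t=b_{a(t)}(Y_t)dt+a(t)\sigma(Y_t)dW_t,\qquad b_a:=-\Sigma\nabla V+\frac{a^2}{2}\Upsilon,\qquad a(t):=\frac{A}{\sqrt{\log(t+e)}},
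\end{equation}
where $Y_0=x_0\in\R^d$ and $W$ is a Brownian motion in $\R^d$. In \cite[Theorem 2.1]{BP}, Bras and Pag\`es establish Wasserstein rates for $Y$ and for its Euler scheme $\bar Y$. They introduce a third process whose noise level is constant on longer and longer plateaux, and prove its convergence by induction, using a bound on the distance between consecutive Gibbs measures. They then compare it with $Y$ and with $\bar Y$ on each plateau by telescoping sums. These rely on strong and weak one-step errors and on derivative estimates imported from \cite{PP}. The sequel \cite{BP2} follows the same plan in total variation. We know of no other proof: the recent results of \cite{HZ} require additive noise and a uniform log-Sobolev constant, and in \cite{FNHP} the target measure does not move.

\medskip

In this paper we fix the terminal time $t$ and use only the semigroup $(P_r)$, with generator $L$, of the diffusion frozen at the level $a(t)$. If $Z$ is either $Y$ or $\bar Y$ and if $\mathcal L_sg$ is the drift of $g(Z_s)$, then formally
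\begin{equation}\label{eq:idea}
\E f(Z_t)-P_tf(x_0)=\int_0^t\E\big[\mathcal L_sP_{t-s}f-LP_{t-s}f(Z_s)\big]ds .
\end{equation}
At time $s=t-r$, both the error on $a^2$ and the step size are $O((1+r)/t)$, for \emph{every} $r\in[0,t]$. On the other hand, the derivatives of $P_rf$ decay like $\Lambda e^{-cr/\Lambda}$, where $\Lambda\approx e^{E/a(t)^2}\approx t^{E/A^2}$ for some constant $E$. The integral is thus $O(\Lambda^3/t)$ up to logarithms, which is the desired rate. No plateaux, induction, strong error or comparison between Gibbs measures is needed.

The individual tools are known. Identity \eqref{eq:idea} is the weak error method of \cite{TT}, used uniformly in time in \cite{CDO}. Freezing the noise level on a time window goes back to \cite{CHS}. Lemma \ref{lem:contraction} is essentially \cite[Theorem 4.2]{BP}, which comes from \cite{Wang}; we reprove it with a variant of the coupling of \cite{LR} and a concave distance as in \cite{Eberle,Wang}. Passing from contraction to higher derivatives is done in \cite{GDVM,PP} with Bismut--Elworthy--Li formulas. We use instead the reverse local Poincar\'e inequality \cite[Section 4.7]{BGL} and Duhamel's formula; a related argument for additive noise is in \cite[Lemma 2.4]{LWX}. Our contribution is the reduction of the whole theorem to one application of \eqref{eq:idea}.

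\medskip

Section \ref{sec:main} contains the assumptions and the theorem. Remark \ref{rem:statement} compares it with the statement printed in \cite{BP}, which has to be adjusted on three points. Section \ref{sec:const} proves the two estimates on the frozen semigroup, and Section \ref{sec:decr} proves the theorem. The Appendix, which is not used in the proof, shows that the three adjustments are necessary.

\bigskip

\textsc{Notations}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $M:N=\operatorname{Tr}(M^\top N)$, $[X]$ for the law of $X$ and $\mu(g)=\int g\,d\mu$. Let $w(x):=(1+|x|^2)^{1/2}$ and $\|g\|_w:=\sup|g|/w$. Let $\D$ be the space of $\mathcal C^\infty$ functions on $\R^d$ whose derivatives of every order $\ge1$ are bounded. For $g\in\D$ we set
$$N_1(g):=\|\nabla g\|_\infty,\qquad N_2(g):=N_1(g)+\|\nabla^2g\|_w,\qquad N_3(g):=N_2(g)+\|\nabla^3g\|_w .$$
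By Kantorovich--Rubinstein duality and mollification, the $L^1$-Wasserstein distance is
$$\Wa(\mu,\nu)=\sup\{\mu(f)-\nu(f):\ f\in\D,\ N_1(f)\le1\}.$$
The letters $C$ and $c$ stand for positive constants that never depend on time, on the starting point or on the test function.

\section{Assumptions and main result}\label{sec:main}

\subsection{Assumptions}

All the assumptions are taken from \cite{BP}. The functions $V$ and $\sigma$ are $\mathcal C^2$ and, for some $\sigma_0,\alpha_0,R_0>0$,
\begin{align}
&V^\star:=\min V>0,\quad \argmin(V)=\{x_1^\star,\dots,x_{m^\star}^\star\},\quad H_i:=\nabla^2V(x_i^\star)>0, \tag{$\mathcal H_{V1}$}\label{HV1}\\
&V\text{ is coercive},\quad |\nabla V|^2\le CV,\quad \nabla^2V\text{ is bounded}, \tag{$\mathcal H_{V2}$}\label{HV2}\\
&\sigma,\ \nabla\sigma,\ \nabla^2\sigma\text{ and }(\nabla\Sigma)\nabla V\text{ are bounded},\quad \Sigma\ge\sigma_0^2I_d, \tag{$\mathcal H_\sigma$}\label{Hs}\\
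&\langle(\Sigma\nabla V)(x)-(\Sigma\nabla V)(y),x-y\rangle\ge\alpha_0|x-y|^2\quad\text{if }|x|,|y|>R_0. \tag{$\mathcal H_{cf}$}\label{Hcf}
\end{align}
Let $\nu_a$ and $\nu^\star$ be the probability measures proportional to $e^{-2V/a^2}dx$ and to $\sum_i(\det H_i)^{-1/2}\delta_{x_i^\star}$.

Given steps $\gamma_n>0$, let $\Gamma_n:=\gamma_1+\dots+\gamma_n$. The interpolated Euler scheme starts from $\bar Y_0=x_0$ and is given for $s\in[\Gamma_n,\Gamma_{n+1}]$ by
\begin{equation}\label{eq:Ybar}
\bar Y_s=\bar Y_{\Gamma_n}+(s-\Gamma_n)\big(b_{a(\Gamma_n)}+\zeta_{n+1}\big)(\bar Y_{\Gamma_n})+a(\Gamma_n)\sigma(\bar Y_{\Gamma_n})(W_s-W_{\Gamma_n}).
\end{equation}
The gradient errors $\zeta_n$ are jointly measurable random fields, independent of each other and of $W$. For the scheme only, we assume
\begin{align}
&\gamma_n\downarrow0,\quad \textstyle\sum\gamma_n=\infty,\quad \sum\gamma_n^2<\infty,\qquad \E\zeta_n(x)=0,\quad \E|\zeta_n(x)|^4\le CV^2(x), \tag{$\mathcal H_{\gamma,\zeta}$}\label{Hg}\\
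&V\text{ and }\sigma\text{ are }\mathcal C^3,\quad |\nabla^3V|+|\nabla^3\Sigma|\le CV^{1/2}. \tag{$\mathcal H_3$}\label{H3}
\end{align}

Let us record what these assumptions give. Since $\nabla^2V$ is bounded, $V\le Cw^2$. Uniformly for $a$ in a bounded set, we have
\begin{gather}
|b_a|\le Cw,\qquad |\nabla b_a|\le C,\qquad\text{and under \eqref{H3}}\quad|\nabla^2b_a|\le Cw, \label{eq:b}\\
\forall x,y\in\R^d,\quad \langle b_a(x)-b_a(y),x-y\rangle\le C|x-y|-\alpha_0|x-y|^2. \label{eq:diss}
\end{gather}
The bounds \eqref{eq:b} follow from the product rule. For \eqref{eq:diss}, fix a vector $z$ of length $3R_0$. For at least one $h\in\{0,z,-z\}$ we have $|x+h|,|y+h|>R_0$. Apply \eqref{Hcf} to these two points and use $|b_a-b_0(\cdot+h)|\le C$.

Taking $a=0$ and $y=0$ in \eqref{eq:diss} gives $\alpha_0|x|-C\le|b_0(x)|\le CV^{1/2}(x)$, so that $cw^2\le V\le Cw^2$. Hence $\nu_a$ has Gaussian tails. The generator at level $a$ is
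$$L_ag:=\langle b_a,\nabla g\rangle+\frac{a^2}2\Sigma:\nabla^2g=\frac{a^2}2e^{2V/a^2}\operatorname{div}\big(e^{-2V/a^2}\Sigma\nabla g\big),$$
so for every smooth $g$ whose derivatives grow polynomially,
\begin{equation}\label{eq:inv}
\nu_a(L_ag)=0 .
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume \eqref{HV1}, \eqref{HV2}, \eqref{Hs} and \eqref{Hcf}. There is $E>0$, depending only on $V$ and $\sigma$, such that the following holds for every $\alpha\in(0,1)$ and every $A>\sqrt{3E/(1-\alpha)}$.
\begin{enumerate}[label=(\alph*)]
\item For all $x_0\in\R^d$ we have $\Wa([Y_t],\nu^\star)\to0$ as $t\to\infty$, and for all $t>0$,
$$\Wa([Y_t],\nu_{a(t)})\le C(1+|x_0|)\,t^{-\alpha}.$$
Moreover, the bound
$$\Wa([Y_t],\nu^\star)\le C(1+|x_0|)\,a(t)$$
holds if and only if $\Wa(\nu_a,\nu^\star)=O(a)$ as $a\to0$. This is the case if $m^\star=1$, or if $\nabla^2V$ is Lipschitz continuous near the minimizers.
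\item Assume also \eqref{Hg} and \eqref{H3}. For all $x_0\in\R^d$ and $t>0$,
$$\Wa([\bar Y_t],\nu_{a(t)})\le CV^2(x_0)\,t^{-\alpha}\qquad\text{and}\qquad\Wa([\bar Y_t],\nu^\star)\le CV^2(x_0)\,a(t).$$
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:statement}
Theorem \ref{thm:main} improves slightly on \cite[Theorem 2.1]{BP}. The condition $\limsup(\gamma_n-\gamma_{n+1})/\gamma_{n+1}^2<\infty$ is dropped, four moments of $\zeta$ suffice, and in (a) the factor $\max(1+|x_0|,V(x_0))$ becomes $1+|x_0|$. There are three other differences. In each case a literal reading of \cite{BP} is false, as shown in the Appendix.
\begin{enumerate}[label=(\roman*)]
\item The correction term is printed as $a^2\Upsilon$ in \cite{BP}. Its stated purpose, on which the proof there relies, is to make $\nu_a$ invariant. This requires $\frac{a^2}2\Upsilon$.
\item In (a), the rate $a(t)$ is stated in \cite{BP} without any condition. It can fail when $V$ is only $\mathcal C^2$ and has several minimizers. We obtain it in every case where it is true.
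\item The threshold for $A$ depends on $\alpha$. This is what is proved in \cite[Sections 6.3 and 7.3]{BP}, and it is the order of the quantifiers in \cite[Theorem 2.1]{BP2}.
\end{enumerate}
\end{remark}

\section{Langevin equation with frozen coefficient}\label{sec:const}

In this section $a,\varepsilon\in(0,a_0]$, where $a_0\le1$ is small. The number $a_0$ and all the constants depend only on $V$ and $\sigma$.

To avoid any question of regularity, let $\tilde b$ and $\tilde\sigma$ be the convolutions of $b_a$ and $\sigma$ with a smooth probability density supported in $\{|x|\le\varepsilon\}$. Their entries belong to $\D$. They inherit \eqref{eq:b}, \eqref{eq:diss} and the bounds on $\sigma,\nabla\sigma,\nabla^2\sigma$, and $|\tilde b-b_a|+|\tilde\sigma-\sigma|\le C\varepsilon$. In particular the singular values of $\tilde\sigma$ are at least $\sigma_0/2$ if $a_0$ is small. Let $(P_r)$ and $L$ be the semigroup and the generator of
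$$X_0^x=x,\qquad dX_r^x=\tilde b(X_r^x)dr+a\tilde\sigma(X_r^x)dW_r .$$
For $g\in\D$ we then have
\begin{equation}\label{eq:moll}
|Lg-L_ag|\le C\varepsilon N_2(g)\,w .
\end{equation}

We use two textbook facts on equations with coefficients in $\D$ (see \cite[Chapter 5]{Friedman}, \cite[Chapter 4]{Kunita}). First, if $g\in\D$, then $(r,x)\mapsto P_rg(x)$ is smooth, its space derivatives of every order $\ge1$ are bounded on bounded time intervals, and $\partial_rP_rg=LP_rg$. We use this only qualitatively. Second, by Gronwall's lemma, for $r\le1$,
\begin{equation}\label{eq:flow}
\E|X_r^x-X_r^y|^2\le C|x-y|^2,\qquad \E|X_r^x-x|^2\le Cr\,w(x)^2 .
\end{equation}

\subsection{Exponential contraction}

\begin{lemma}\label{lem:contraction}
There is $E>0$ such that, with $\Lambda:=1+e^{E/a^2}$ and $\rho:=\alpha_0/(2\Lambda)$,
$$\forall f\in\D,\ \forall r\ge0,\qquad N_1(P_rf)\le\Lambda e^{-\rho r}N_1(f).$$
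\end{lemma}

\begin{proof}
We couple $X=X^x$ with a solution $X'$ starting from $y\ne x$, using the same noise except in one direction. Write $X-X'=R\theta$ with $R>0$ and $|\theta|=1$. Let $v$ be the unit vector such that $\tilde\sigma(X')v=\kappa\theta$ with $\kappa>0$; then $\kappa\ge\sigma_0/2$. Given a real Brownian motion $B$ independent of $W$, we drive $X'$ by
$$dW':=(I_d-vv^\top)dW+v\,dB .$$
The system for $(X,X')$ has linear growth and is locally Lipschitz off the diagonal, so it has a solution up to the meeting time. After that time we take $dW'=dW$ and $X'=X$. By L\'evy's theorem $W'$ is a Brownian motion, so $X'$ has the law of $X^y$.

Let $S:=\tilde\sigma(X)-\tilde\sigma(X')$. As $\tilde\sigma$ is bounded and Lipschitz, $|S|^2\le CR$. Before the meeting time,
$$d(X-X')=\big(\tilde b(X)-\tilde b(X')\big)dr+aS\,dW+a\kappa\theta\big(\langle v,dW\rangle-dB\big).$$
The term in $dB$ shows that $d\langle R\rangle\ge\frac14a^2\sigma_0^2\,dr$. By It\^o's formula and \eqref{eq:diss}, the drift of $R$ is
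$$\langle\theta,\tilde b(X)-\tilde b(X')\rangle+\frac{a^2}{2R}\big|(I_d-\theta\theta^\top)S\big|^2\le K-\alpha_0R$$
for some constant $K>0$. Set
$$z_0:=\frac{2K}{\alpha_0},\qquad\lambda:=\frac{16K}{a^2\sigma_0^2},\qquad E:=\frac{32K^2}{\alpha_0\sigma_0^2},\qquad\phi(z):=\int_0^z\big(1+e^{\lambda(z_0-u)}\big)du ,$$
so that $z\le\phi(z)\le\Lambda z$. With $\xi:=e^{\lambda(z_0-R)}$, the drift of $\phi(R)$ is at most
$$(1+\xi)(K-\alpha_0R)-2K\xi\le K(1-\xi)-\alpha_0R\le-\frac{\alpha_0}2R\le-\rho\,\phi(R).$$
The middle inequality holds because $\xi\ge1$ if $R\le z_0$, and $K\le\alpha_0R/2$ otherwise. Stopping when $R\le1/n$ and using Fatou's lemma, we get $\E R_r\le\E\phi(R_r)\le e^{-\rho r}\Lambda|x-y|$. Finally, $|P_rf(x)-P_rf(y)|\le N_1(f)\,\E R_r$.
\end{proof}

\subsection{Higher derivatives}

\begin{lemma}\label{lem:deriv}
Let $k=2$, or let $k=3$ and assume \eqref{H3}. Then
$$\forall f\in\D,\ \forall r>0,\qquad N_k(P_rf)\le\frac{C\Lambda}{a^2}\Big(1+\frac1r\Big)e^{-\rho r}N_1(f).$$
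\end{lemma}

\begin{proof}
It is enough to show that $N_k(P_rf)\le Ca^{-2}r^{-1}N_1(f)$ for $r\le1$. Indeed $\rho\le\alpha_0$, and for $r>1$ we can write $P_rf=P_1(P_{r-1}f)$ and use Lemma \ref{lem:contraction}. So let $r\le1$.

\medskip
$\bullet$ \textbf{Gain of one derivative.} Let $g\in\D$. Expand $g(X_r^y)$ around $X_r^x$, use Cauchy--Schwarz and \eqref{eq:flow}, and let $y\to x$. This gives
\begin{equation}\label{eq:comm}
|\nabla P_rg|^2\le CP_r\big(|\nabla g|^2\big).
\end{equation}
By It\^o's isometry for the martingale $s\mapsto P_{r-s}g(X_s^x)$, then by ellipticity and \eqref{eq:comm} applied to $P_s(P_{r-s}g)$,
$$P_r(g^2)-(P_rg)^2=a^2\int_0^rP_s\big(|\tilde\sigma^\top\nabla P_{r-s}g|^2\big)ds\ge c\,a^2r\,|\nabla P_rg|^2 .$$
Since $P_r(w^2)\le Cw^2$ by \eqref{eq:flow}, we obtain
\begin{equation}\label{eq:gain}
\|\nabla P_rg\|_w\le\frac C{a\sqrt r}\|g\|_w .
\end{equation}

$\bullet$ \textbf{Iteration.} Let $u_r:=P_rf$ and $M_j:=\sup_{0<r\le1}r^{(j-1)/2}N_j(u_r)$. These numbers are finite, and $M_1\le CN_1(f)$ by \eqref{eq:comm}. Let $2\le j\le k$ and let $D$ be a space derivative of order $j-1$. Then $\partial_rDu_r=LDu_r+h_r$, where $h_r:=DLu_r-LDu_r\in\D$. By Leibniz's rule,
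\begin{align*}
|h_r|&\le C\big(|\nabla u_r|+a^2|\nabla^2u_r|\big)&&\text{if }j=2,\\
|h_r|&\le C\big(w|\nabla u_r|+|\nabla^2u_r|+a^2|\nabla^3u_r|\big)&&\text{if }j=3.
\end{align*}
In both cases $\|h_r\|_w\le C\big(N_{j-1}(u_r)+a^2N_j(u_r)\big)$. It\^o's formula for $s\mapsto Du_{r-s}(X_s^x)$ gives Duhamel's formula
$$Du_r=P_{r/2}Du_{r/2}+\int_0^{r/2}P_sh_{r-s}\,ds .$$
We apply \eqref{eq:gain} to each term:
$$\|\nabla^ju_r\|_w\le\frac C{a\sqrt r}N_{j-1}(u_{r/2})+\frac Ca\sup_{r/2\le s\le r}\big(N_{j-1}(u_s)+a^2N_j(u_s)\big).$$
Multiplying by $r^{(j-1)/2}$ yields $M_j\le Ca^{-1}M_{j-1}+CaM_j$. If $a_0$ is small, the last term is at most $M_j/2$, so $M_j\le Ca^{-1}M_{j-1}$. Hence $M_k\le Ca^{-2}N_1(f)$.
\end{proof}

\section{Decreasing coefficient: the diffusion and its Euler scheme}\label{sec:decr}

We treat the two parts of the theorem together, with
$$(Z,k,p):=(Y,2,1)\ \text{ in case (a)},\qquad(Z,k,p):=(\bar Y,3,4)\ \text{ in case (b)}.$$
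Constants may now also depend on $A$ and on the data in \eqref{Hg}. In both cases $Z$ is an It\^o process, $dZ_s=F_sds+S_sdW_s$, with $S$ bounded. We set
$$\mathcal L_sg:=\langle F_s,\nabla g(Z_s)\rangle+\tfrac12S_sS_s^\top:\nabla^2g(Z_s).$$

For the scheme, we write $s=\Gamma_n+h$ with $0\le h\le\gamma_{n+1}$ and $\bar a:=a(\Gamma_n)$, and we denote by $\E_x$ the expectation given $\bar Y_{\Gamma_n}=x$. Under this conditioning, with $\zeta:=\zeta_{n+1}(x)$,
$$\bar Y_s=x+\Delta,\qquad\Delta:=h\,b_{\bar a}(x)+h\zeta+\bar a\sigma(x)(W_s-W_{\Gamma_n}).$$
By \eqref{Hg}, \eqref{eq:b} and $h\le\gamma_1$,
\begin{equation}\label{eq:Delta}
\E_x\Delta=h\,b_{\bar a}(x),\qquad(\E_x|\Delta|^4)^{1/4}\le C\big(h\,w(x)+\sqrt h\big)\le C\sqrt h\,w(x).
\end{equation}

\subsection{Boundedness of the moments}

\begin{lemma}\label{lem:mom}
We have $\sup_{s\ge0}\E\,w^4(Z_s)\le Cw^4(x_0)$ and $\sup_{0<a\le A}\nu_a(w^4)\le C$.
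\end{lemma}

\begin{proof}
Let $\Psi:=w^4$, so that $\nabla\Psi(x)=4w^2(x)x$ and $|\nabla^2\Psi|\le Cw^2$. By \eqref{eq:diss} with $y=0$, we have $\langle\nabla\Psi,b_a\rangle\le Cw^3-4\alpha_0\Psi$ for $a\le A$. Thus $L_a\Psi\le C-\alpha_0\Psi$. This proves the claim for $Y$ by It\^o's formula, and for $\nu_a$ by \eqref{eq:inv}.

For the scheme, Taylor's formula and \eqref{eq:Delta} give
\begin{align*}
\E_x\Psi(x+\Delta)&\le\Psi(x)+h\langle\nabla\Psi,b_{\bar a}\rangle(x)+C\,\E_x\big[w^2(x)|\Delta|^2+|\Delta|^4\big]\\
&\le(1-2\alpha_0h+Ch^2)\Psi(x)+Ch .
\end{align*}
Since $\gamma_n\to0$, for all $n$ beyond a fixed index we get
$$\E\Psi(\bar Y_s)\le(1-\alpha_0h)\E\Psi(\bar Y_{\Gamma_n})+Ch\le\max\big(\E\Psi(\bar Y_{\Gamma_n}),C/\alpha_0\big).$$
Each of the finitely many earlier steps multiplies $\E\Psi$ by at most a constant.
\end{proof}

\subsection{Weak error bound}

\begin{lemma}\label{lem:weak}
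For all $0\le s<t$ and $g\in\D$,
$$\big|\E\big[\mathcal L_sg-L_{a(t)}g(Z_s)\big]\big|\le Cw^p(x_0)\,N_k(g)\,\frac{1+t-s}t .$$
\end{lemma}

\begin{proof}
We may assume $N_k(g)\le1$. The function $a^2(\cdot)$ is decreasing and convex, so $0\le a^2(u)-a^2(t)\le A^2(t-u)/t$ for $u\in[0,t]$. As $L_a$ is affine in $a^2$ and $\Sigma$, $\Upsilon$ are bounded,
\begin{equation}\label{eq:freeze}
|L_{a(u)}g-L_{a(t)}g|\le C\,\frac{t-u}t\,w .
\end{equation}
For $Z=Y$ we have $\mathcal L_sg=L_{a(s)}g(Y_s)$, and we conclude by Lemma \ref{lem:mom}.

For $Z=\bar Y$ and $s\in[\Gamma_n,\Gamma_{n+1})$, we use \eqref{eq:freeze} with $u=\Gamma_n\ge s-\gamma_1$ to replace $L_{a(t)}$ by $L_{\bar a}$. Since the steps are non-increasing, $h(1+s)\le\gamma_{n+1}(1+\Gamma_{n+1})\le\gamma_1+\sum_j\gamma_j^2$. Together with $(1+s)(1+t-s)\ge t$, this gives
$$h\le C\,\frac{1+t-s}t .$$
By Lemma \ref{lem:mom}, it remains to show that $|\E_x[\mathcal L_sg-L_{\bar a}g(x+\Delta)]|\le Ch\,w^4(x)$.

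Write $L_{\bar a}g=\sum\psi G$, where $\psi$ runs over the entries of $b_{\bar a}$ and of $\bar a^2\Sigma/2$, and $G$ is the corresponding first or second derivative of $g$. Then
\begin{equation}\label{eq:defect}
\mathcal L_sg-L_{\bar a}g(x+\Delta)=\langle\zeta,\nabla g(x+\Delta)\rangle-\sum\big(\psi(x+\Delta)-\psi(x)\big)G(x+\Delta).
\end{equation}
We have $|\nabla\psi|\le C$ and $|\nabla^2\psi|+|G|+|\nabla G|\le Cw$, and $w$ is $1$-Lipschitz. By Taylor's formula,
$$\big|\big(\psi(x+\Delta)-\psi(x)\big)G(x+\Delta)-G(x)\langle\nabla\psi(x),\Delta\rangle\big|\le Cw(x)\big(w(x)+|\Delta|\big)|\Delta|^2 .$$
By \eqref{eq:Delta}, the mean of the sum in \eqref{eq:defect} is therefore bounded in absolute value by $Ch\,w^4(x)$. Lastly, $\zeta$ is centered and independent of $\Delta-h\zeta$, so
\begin{align*}
\big|\E_x\langle\zeta,\nabla g(x+\Delta)\rangle\big|&=\big|\E_x\langle\zeta,\nabla g(x+\Delta)-\nabla g(x+\Delta-h\zeta)\rangle\big|\\
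&\le h\,\E_x\big[|\zeta|^2\big(w(x)+|\Delta|+h|\zeta|\big)\big]\le Ch\,w^3(x).\qedhere
\end{align*}
\end{proof}

\subsection{Distance from the Gibbs measure to its limit}

The next lemma is Laplace's method, as in \cite{Hwang}.

\begin{lemma}\label{lem:laplace}
As $a\to0$, $\Wa(\nu_a,\nu^\star)\to0$. If $m^\star=1$, or if $\nabla^2V$ is Lipschitz continuous near the minimizers, then $\Wa(\nu_a,\nu^\star)=O(a)$.
\end{lemma}

\begin{proof}
Partition $\R^d$ into cells $Q_i$ according to the nearest minimizer $x_i^\star$. By \eqref{HV1} and $V\ge cw^2$, we have $V(x)-V^\star\ge c|x-x_i^\star|^2$ on $Q_i$. Set
$$q_{i,a}(y):=\frac2{a^2}\big(V(x_i^\star+ay)-V^\star\big),\qquad I_i(a):=\int_{x_i^\star+ay\in Q_i}e^{-q_{i,a}(y)}dy ,$$
so that $\nu_a(Q_i)=I_i(a)/\sum_jI_j(a)$. The domain of integration contains a ball $\{|y|\le c/a\}$, the integrand is at most $e^{-2c|y|^2}$, and $q_{i,a}(y)\to\langle y,H_iy\rangle$. Hence $I_i(a)\to I_i:=\pi^{d/2}(\det H_i)^{-1/2}$. The same domination shows that sending each cell $Q_i$ to $x_i^\star$ costs $O(a)$. Thus, for small $a$,
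$$\Wa(\nu_a,\nu^\star)\le Ca+C\sum_i\Big|\frac{I_i(a)}{\sum_jI_j(a)}-\frac{I_i}{\sum_jI_j}\Big| .$$
The sum tends to $0$, and it vanishes if $m^\star=1$. If the bounded function $\nabla^2V$ is Lipschitz near $x_i^\star$, then $|q_{i,a}(y)-\langle y,H_iy\rangle|\le Ca|y|^3$ for all $y$. In that case the integrand differs from its limit by at most $Ca|y|^3e^{-2c|y|^2}$, so $I_i(a)-I_i=O(a)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

With $E$ given by Lemma \ref{lem:contraction}, we show that for every $A>0$ and $t\ge0$,
\begin{equation}\label{eq:final}
\Wa([Z_t],\nu_{a(t)})\le Cw^p(x_0)\,\frac{\log^2(t+e)}{(t+e)^{1-3E/A^2}} .
\end{equation}

\begin{proof}
For bounded $t$, \eqref{eq:final} follows from Lemma \ref{lem:mom}. So let $t\ge2$ be large enough for Section \ref{sec:const} to apply with
$$a:=a(t),\qquad\varepsilon:=1/t .$$
Let $f\in\D$ with $N_1(f)\le1$, and put $g_r:=P_{r+\delta}f$ with $\delta:=t^{-2}$. The shift by $\delta$ removes the singularity of Lemma \ref{lem:deriv} at $r=0$. By \eqref{eq:flow}, $|f-g_0|\le Cw/t$. By Lemma \ref{lem:mom}, replacing $f$ by $g_0$ thus changes $\E f(Z_t)-\nu_a(f)$ by at most $Cw(x_0)/t$.

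Since $\partial_rg_r=Lg_r$, It\^o's formula for $s\mapsto g_{t-s}(Z_s)$ and \eqref{eq:inv} give
\begin{align*}
\E g_0(Z_t)&=g_t(x_0)+\int_0^t\E\big[\mathcal L_{t-r}g_r-Lg_r(Z_{t-r})\big]dr,\\
\nu_a(g_0)&=\nu_a(g_t)+\int_0^t\nu_a(L_ag_r-Lg_r)\,dr .
\end{align*}
We subtract these identities. By Lemmas \ref{lem:contraction} and \ref{lem:mom},
$$|g_t(x_0)-\nu_a(g_t)|\le C\Lambda e^{-\rho t}w(x_0)\le\frac{C\Lambda^2}t\,w(x_0).$$
By Lemma \ref{lem:weak}, \eqref{eq:moll} and Lemma \ref{lem:mom}, both integrands are bounded by $Cw^p(x_0)N_k(g_r)(1+r)/t$. By Lemma \ref{lem:deriv},
$$\int_0^t(1+r)N_k(g_r)\,dr\le\frac{C\Lambda}{a^2}\int_0^t\Big(2+r+\frac1{r+\delta}\Big)e^{-\rho r}dr\le\frac{C\Lambda}{a^2}\big(\Lambda^2+\log t\big).$$
Altogether,
$$|\E f(Z_t)-\nu_a(f)|\le Cw^p(x_0)\,\frac{\Lambda^3\log t}{a^2\,t}.$$
As $\Lambda=1+(t+e)^{E/A^2}$ and $a^{-2}=A^{-2}\log(t+e)$, this proves \eqref{eq:final}.

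If $A^2>3E/(1-\alpha)$, the right-hand side of \eqref{eq:final} is at most $Cw^p(x_0)(1+t)^{-\alpha}$. Since $w(x_0)\le1+|x_0|$ and $w^4\le CV^2$, the two bounds on the distance to $\nu_{a(t)}$ follow. By the triangle inequality,
$$\big|\Wa([Z_t],\nu^\star)-\Wa(\nu_{a(t)},\nu^\star)\big|\le Cw^p(x_0)(1+t)^{-\alpha}\le Cw^p(x_0)\,a(t).$$
Moreover $\Wa(\nu_a,\nu^\star)$ is bounded for $a\le A$. The statements about $\nu^\star$ now follow from Lemma \ref{lem:laplace}, whose Lipschitz condition holds in case (b) because $V$ is $\mathcal C^3$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:final} uses nothing from \eqref{HV1} except $V^\star>0$. So the rate $t^{-\alpha}$ holds for any set of minimizers, degenerate or not.
\end{remark}

\appendix
\section{Appendix: counterexamples for Remark \ref{rem:statement}}

Let $d=1$ and $q>2$. Choose $V$ such that
$$V(x)=1+(x+1)^2\ \text{ near }-1,\qquad V(x)=1+(x-1)^2+|x-1|^q\ \text{ near }1,\qquad V(x)=x^2\ \text{ for large }|x|,$$
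with $V$ smooth and $V>1$ away from $\pm1$. We also require $V=2$ on $[-\frac14,\frac14]$ and $V<2$ on the rest of $[-1,1]$. If $\sigma$ is smooth, positive and equal to $1$ outside a compact set, the assumptions of Theorem \ref{thm:main}(a) hold, and $\nu^\star=\frac12(\delta_{-1}+\delta_1)$. Put $\beta:=2/a^2$ and $p_\pm:=\nu_a(\pm x>0)$. The mass of $\nu_a$ outside a fixed neighbourhood of $\{-1,1\}$ is $O(e^{-c\beta})$.

\medskip
\noindent\textbf{(i) The factor $1/2$.} Take $q=4$ and $\sigma(-1)\ne\sigma(1)$. With the drift $-\Sigma V'+a^2\Sigma'$, the generator is
$$g\mapsto\beta^{-1}\Sigma^{-1}e^{\beta V}\big(\Sigma^2e^{-\beta V}g'\big)' .$$
So \eqref{eq:inv} holds for the probability measure $\hat\nu_a\propto\Sigma\,\nu_a$. The proof of \eqref{eq:final} uses the constant in front of $\Upsilon$ only through \eqref{eq:inv}, so it applies with $\hat\nu_a$ in place of $\nu_a$. For large $A$, the law of $Y_t$ then converges to the measure proportional to $\Sigma(-1)\delta_{-1}+\Sigma(1)\delta_1$, which is not $\nu^\star$.

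\medskip
\noindent\textbf{(ii) The rate $a(t)$ for a $\mathcal C^2$ potential.} Take $q=5/2$ and $\sigma=1$. Rescaling each well gives
$$\frac{p_+}{p_-}=\frac1{\sqrt\pi}\int_\R e^{-y^2-\beta^{-1/4}|y|^{5/2}}dy+O(e^{-c\beta}),$$
so $p_--p_+\ge c\sqrt a$ for small $a$. The test function $\max(-\frac12,\min(x,\frac12))$ shows that $\Wa(\nu_a,\nu^\star)\ge c\sqrt a$. By \eqref{eq:final}, if $A$ is large, then $\Wa([Y_t],\nu^\star)\ge c\sqrt{a(t)}$ for large $t$.

\medskip
\noindent\textbf{(iii) No value of $A$ works for all $\alpha<1$.} Take $q=4$, $\sigma=1$, any $A>0$ and $\beta=\beta(t)=2/a^2(t)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. Set
$$g_t(x):=\int_{-\infty}^x\chi\,e^{\beta(V-2)}dy,\qquad J(t):=\E g_t(Y_t)-\nu_{a(t)}(g_t).$$
The function $g_t$ is $1$-Lipschitz and $L_{a(t)}g_t=\beta^{-1}\chi'e^{\beta(V-2)}$. As $V<2$ on the support of $\chi'$, the function $\ell_t:=\partial_tg_t+L_{a(t)}g_t$ has Lipschitz constant $O(t^{-\eta})$ for some $\eta\in(0,1)$. By It\^o's formula and \eqref{eq:inv},
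\begin{equation}\label{eq:J}
J'(t)=\E\ell_t(Y_t)-\nu_{a(t)}(\ell_t)+\beta'(t)\Cov_{\nu_{a(t)}}(V,g_t).
\end{equation}
Let $\E_\pm$ be the mean under $\nu_{a(t)}$ conditioned on $\pm x>0$. Since $g_t=0$ near $-1$ and $g_t=g_t(1)\ge\frac12$ near $1$, the covariance equals $g_t(1)p_+p_-(\E_+V-\E_-V)+O(e^{-c\beta})$. Integration by parts gives $\E_\pm[(x\mp1)V']=\beta^{-1}+O(e^{-c\beta})$. Now $(x+1)V'=2(V-1)$ near $-1$, and $(x-1)V'=2(V-1)+2(x-1)^4$ near $1$. Hence, for large $t$,
$$\E_-V-\E_+V=\E_+(x-1)^4+O(e^{-c\beta})\ge c\beta^{-2}.$$
Suppose that $\Wa([Y_t],\nu_{a(t)})=O(t^{-\alpha})$ for some $\alpha>1-\eta$. Integrating \eqref{eq:J} over $[t,2t]$ gives $\log^{-2}(t)=O(t^{-\alpha}+t^{1-\alpha-\eta})$, a contradiction.

\end{document}
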